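\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\head}{\mathit{head}}
\newcommand{\pbody}{\mathit{body}^{+}}
\newcommand{\nbody}{\mathit{body}^{-}}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\up}{{\uparrow}}
\newcommand{\DST}{\textup{\textsc{dst}}}
\newcommand{\WZL}{\textup{\textsc{wzl}}}
\newcommand{\BE}{\textup{\textsc{be}}}
\newcommand{\DYN}{\textup{\textsc{dyn}}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\done}{\mathit{done}}
\newcommand{\dep}{\mathit{depends}}

\title{Which Priority Orders Can Be Compiled Away\\ in Countable Logic Programs?}
\author{Claude}
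\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delgrande, Schaub, and Tompits showed that preferences among the rules of a
finite propositional logic program can be compiled into a standard program.
We determine for which priority orders this remains possible when programs are
countable, as they are once rules contain variables and function symbols.
Orders are assumed to have no infinite ascending chain, and rules are applied
along a well-ordering. A compilation is a countable standard program whose
answer sets project onto the preferred ones.

Under the static strategies of Delgrande et al., of Wang et al., and of Brewka
and Eiter, all programs with a given order, plus any unranked rules, can be
compiled iff the order contains no \emph{staircase}. This is a family of rules
indexed by the rationals, each with infinitely many superiors that no earlier
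member has. Under the prescriptive dynamic strategy, where preferences must be
derived before they are used, the exact condition is strictly stronger: the
rules whose sets of superiors are not finitely generated must contain no
infinite antichain. For each strategy, one translation is correct on all orders
that meet the condition, and every other order carries a program whose
preferred answer sets form a $\mathbf{\Pi}^1_1$-complete set. For finite
programs with function symbols, the existence of a preferred answer set is
$\Sigma^1_2$-complete, one level above the standard semantics.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Preferences among rules are often stated once for a whole class of cases. A
legal code does not list which objection outranks which decision. It says that
every objection to a case must be dealt with before that case is decided. In a
logic program such a statement contains variables. If the domain includes
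numbers, lists, or time points, it ranks infinitely many rules at once.

For finite propositional programs, preferences can be eliminated.
\citet{dst03} translate an ordered program into a standard one whose answer
sets are, up to auxiliary atoms, the preferred answer sets of the original.
Their method covers their own strategy and those of \citet{wzl00} and
\citet{be99}. It also covers \emph{dynamic} preferences, which the program
derives itself. They conclude that these kinds of preference add no expressive
power, and they point to preferences with variables as an attraction of their
framework.

Their translations use a rule that releases $r$ for application once all rules
above $r$ have been dealt with. If there are infinitely many such rules, its
body would be infinite. The following program shows that something substantial
is at stake:
\begin{equation}\label{eq:static}
\begin{array}{rrcl}
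n_1(x):   & \done(x) &\leftarrow& \\
n_2(x,y): & \mathit{objection}(x) &\leftarrow& \dep(x,y),\ \naf\done(y)
\end{array}
\qquad n_1(x)\prec n_2(x,y).
\end{equation}
Here $n_1(x)$ and $n_2(x,y)$ name the rules, and the second rule has priority.
Given facts for $\dep$, there is one answer set, in which every case is done.
To respect the preference, however, case $x$ must wait until each objection to
it has been defeated, that is, until all cases on which it depends are done.
So the answer set is preferred iff $\dep$ has no infinite path. Over a finite
domain this is a test for cycles. Over an infinite one it is a test that no
countable standard program can perform.

Infinitely many superiors do not by themselves cause this difficulty. If the
preference in (\ref{eq:static}) is strengthened to $n_1(x)\prec n_2(z,y)$, then
it can be compiled away, whatever the rules are. Our question is therefore:
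\emph{which priority orders can be compiled away?}

We answer this for all countable orders without infinite ascending chains.
Rules are applied along well-orderings, as in the treatment of infinite
programs by \citet{be99}. We regard an order as compilable if every program
with that order, possibly with further unranked rules, has a countable
compilation. There are three main findings.

First, the three static strategies have exactly the same compilable orders,
and a single forbidden configuration describes them (Theorem~\ref{thm:given}).
For each strategy, one translation is correct on all of these orders. So no
translation, however ineffective, handles more orders than this one does.

Second, the boundary moves when a preference has to be derived before it is
used, as in the main dynamic strategy of Delgrande et al. We locate it exactly
for that strategy too (Theorem~\ref{thm:derived}). An order with just two
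infinite priority levels is compilable when it is given, but not when it is
derived.

Third, these effects occur in finite programs with function symbols. A
syntactic condition on static preference facts guarantees a finite compilation
(Theorem~\ref{thm:safe}). Without it, the one fact in (\ref{eq:static}) already
makes the existence of a preferred answer set $\Sigma^1_2$-complete
(Theorem~\ref{thm:complexity}).

Section~\ref{sec:defs} fixes notation, and Section~\ref{sec:tame} states the
classification. The translation is developed in Section~\ref{sec:schedules},
and the counterexamples in Section~\ref{sec:lower}.
Section~\ref{sec:variables} treats programs with variables. Earlier work is
discussed in Section~\ref{sec:related}, and the scope of the results in
Section~\ref{sec:discussion}. Proofs are in the appendix.

\section{Definitions and Notation}
\label{sec:defs}

A \emph{rule} $r$ has the form
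$L_0\leftarrow L_1,\dots,L_m,\naf L_{m+1},\dots,\naf L_n$, where each $L_i$ is
an atom or a classically negated atom. We write $\head(r)=L_0$,
$\pbody(r)=\{L_1,\dots,L_m\}$, and $\nbody(r)=\{L_{m+1},\dots,L_n\}$. The
members of $\pbody(r)$ are the \emph{prerequisites} of $r$. For a set $S$ of
rules, $\head(S)$ is the set of their heads. A \emph{program} is a countable
set of rules over a countable set $\LL$ of literals. \emph{Answer set} always
means consistent answer set in the sense of \citet{gl91}. The \emph{generating
rules} of an answer set $X$ of $\Pi$ are
\[
\Gamma=\{r\in\Pi\mid \pbody(r)\subseteq X,\ \nbody(r)\cap X=\emptyset\}.
\]

A \emph{priority order} is a countable strict partial order $(P,<)$ with no
infinite chain $r_0<r_1<\cdots$. If $r<s$, then $s$ has priority over $r$ and
is called a \emph{superior} of $r$. The set of superiors of $r$ is $\up r$, and
$\up F=\bigcup_{r\in F}\up r$. An element is \emph{unranked} if it is
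comparable with no other. Since there is no infinite ascending chain, we may
argue by \emph{induction on priority}, assuming a claim for all superiors of
$r$ in order to prove it for $r$.

A \emph{statically ordered program} is a program with a priority order on its
rules. In a \emph{dynamically ordered program}, some rules $r$ have names
$n_r$, and atoms $n_r\prec n_s$ may occur anywhere. We take such a program to
include, for all named $r,s,v$, the unnamed rules
\[
t(r,s,v):\ \ (n_r\prec n_v)\leftarrow (n_r\prec n_s),(n_s\prec n_v),
\qquad
as(r,s):\ \ \neg(n_s\prec n_r)\leftarrow(n_r\prec n_s).
\]
An answer set $X$ then induces a strict partial order, with $r<_X s$ iff
$(n_r\prec n_s)\in X$. In the static case, $<_X$ is the given order. Superiors
are taken with respect to $<_X$ whenever $X$ is under discussion.

An \emph{enumeration} of a set lists it without repetition as
$\langle r_i\rangle_{i<\alpha}$, where $\alpha$ is an ordinal. With this
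convention, the following restates Definitions~1, 5, and~11 of \citet{dst03}.

\begin{definition}\label{def:given}
Let $X$ be an answer set of an ordered program $\Pi$, let
$\sigma\in\{\DST,\WZL,\BE\}$, and put $V=\Gamma$. Let $S\subseteq V$.
\begin{enumerate}
\item Under \DST, a rule $r\in V$ is \emph{supported} by $S$ if
  $\pbody(r)\subseteq\head(S)$. Under \WZL, it is also supported if
  $\head(r)\in\head(S)$. Under \BE, it is always supported.
\item A rule $s\in\Gamma$ is \emph{settled} by $S$ if $s\in S$. A rule
  $s\in\Pi\setminus\Gamma$ is settled by $S$ if $\pbody(s)\not\subseteq X$ or
  $\nbody(s)\cap\head(S)\neq\emptyset$. Such a rule is also settled under
  \WZL{} if $\head(s)\in\head(S)$, and under \BE{} if $\head(s)\in X$.
\item A rule $r\in V$ is \emph{ready} at $S$ if it is supported by $S$ and all
  its superiors are settled by $S$.
\end{enumerate}
A \emph{witness} for $X$ is an enumeration $\langle r_i\rangle_{i<\alpha}$ of
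$V$ in which each $r_i$ is ready at $\{r_j\mid j<i\}$. If a witness exists,
$X$ is \emph{$\sigma$-preferred}.
\end{definition}

Clearly, \DST-preferred implies \WZL-preferred, which implies \BE-preferred.

For \BE, this agrees with the original semantics on infinite programs. By
Proposition~5.1 of \citet{be99}, that semantics asks for a well-ordering of
$\Pi$, with superiors first, in which each $s$ with $\pbody(s)\subseteq X$ and
$\head(s)\notin X$ is preceded by a generating rule whose head is in
$\nbody(s)$. Restricting such a well-ordering to $\Gamma$ gives a witness.
Conversely, given a witness, insert each non-generating rule just before the
first generating rule of lower priority, or at the end if there is none. Then
well-order the rules inserted at the same place, with superiors first.

Applied to a dynamic program, Definition~\ref{def:given} treats $<_X$ as known
from the start. This is the reading behind the translations $\mathcal{S}$ and
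$\mathcal{U}$ of Delgrande et al. Their main translation $\mathcal{T}$ follows
their Definition~3, which requires preferences to be derived in time. We call
this strategy \DYN.

\begin{definition}\label{def:derived}
Let $X$ be an answer set of a dynamically ordered program $\Pi$, and put
$V=\Pi$. For $S\subseteq V$, let $H(S)=\head(S\cap\Gamma)$.
\begin{enumerate}
\item A rule $r\in\Gamma$ is \emph{supported} by $S$ if
  $\pbody(r)\subseteq H(S)$. A rule $r\notin\Gamma$ is supported by $S$ if
  $\pbody(r)\not\subseteq X$ or $\nbody(r)\cap H(S)\neq\emptyset$.
\item A rule $r$ is \emph{ready} at $S$ if it is supported by $S$ and every
  $s\in\up r$ satisfies $s\in S$ and $(n_r\prec n_s)\in H(S)$.
\end{enumerate}
Witnesses are defined as before, and $X$ is \emph{\DYN-preferred} if it has
one.
\end{definition}

Under all four strategies, readiness is monotone in $S$.

Sets of literals are points of the compact space $\{0,1\}^{\LL}$. A set is
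\emph{analytic} if it is a continuous image of a Borel set, and
$\mathbf{\Pi}^1_1$ if its complement is analytic. We use two classical results
\citep[Sections~27 and~31]{kechris95}. By the \emph{Lusin--Sierpi\'nski
theorem}, the set of well-ordered subsets of $\QQ$ is
$\mathbf{\Pi}^1_1$-complete under continuous reductions, and hence not
analytic. By the \emph{boundedness theorem}, the order types in an analytic set
of well-orderings of subsets of $\NN$ have a countable upper bound. The classes
$\Sigma^1_1$ and $\Sigma^1_2$ are those of the analytical hierarchy of sets of
numbers.

\section{Tame Priority Orders}
\label{sec:tame}

We first say what it means to compile a program. The notion is liberal, which
strengthens the negative results.

\begin{definition}
A \emph{compilation} of an ordered program $\Pi$ over $\LL$, under strategy
$\sigma$, is a countable standard program $Q$, possibly disjunctive, such that
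the $\sigma$-preferred answer sets of $\Pi$ are exactly the sets $Y\cap\LL$
with $Y$ an answer set of $Q$. It is \emph{faithful} if each of them comes from
just one $Y$.

An ordered program $\Pi$ \emph{has shape} $P$ if, for every answer set $X$, the
order $(\Pi,<_X)$ consists of a copy of $P$ and possibly some further unranked
rules.
\end{definition}

The two conditions on orders are as follows. Neither is affected by adding
unranked elements.

\begin{definition}\label{def:tame}
Let $P$ be a priority order.
\begin{enumerate}
\item A \emph{staircase} in $P$ is a family $(r_q)_{q\in\QQ}$ of elements such
  that
  \[
  E_q=\up r_q\setminus\textstyle\bigcup_{p<q}\up r_p
  \]
  is infinite for every $q\in\QQ$. The order $P$ is \emph{tame} if it has no
  staircase.
\item An element $r$ is \emph{wide} if there is no finite $F$ with
  $\up r=F\cup\up F$. The order $P$ is \emph{strongly tame} if it has no
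  infinite antichain of wide elements.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:examples}
The following hold for priority orders.
\begin{enumerate}
\item Every strongly tame order is tame.
\item An order is strongly tame if every element has finitely many superiors,
  or if there is no infinite antichain.
\item An order given by levels is tame. Here each $r$ has an ordinal
  $\ell(r)$, and $r<s$ iff $\ell(s)<\ell(r)$. The order with exactly two levels,
  both infinite, is not strongly tame.
\item For a countable linear order $K$, let $P_K$ have elements $r_k$ and
  $e_{k,n}$ $(k\in K,\ n\in\NN)$, the only comparisons being $r_k<e_{j,n}$ for
  $j\leq k$. Then $P_K$ is tame iff $\QQ$ does not embed in $K$.
\end{enumerate}
\end{proposition}

Over an infinite domain, the order in (\ref{eq:static}) is not tame, because
the sets $\up n_1(x)$ are infinite and pairwise disjoint. It lies between the
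empty order and a two-level order. So adding preferences can destroy tameness,
and adding more can restore it.

We can now state the classification. The translation $\RR_\sigma$ is defined in
Section~\ref{sec:encoding}. It does not depend on $P$ and uses no disjunction.

\begin{theorem}\label{thm:given}
Let $P$ be a priority order and let $\sigma\in\{\DST,\WZL,\BE\}$. The following
are equivalent under $\sigma$.
\begin{enumerate}
\item $P$ is tame.
\item $\RR_\sigma(\Pi)$ is a faithful compilation of every statically or
  dynamically ordered program $\Pi$ of shape $P$.
\item Every statically ordered program of shape $P$ has a compilation.
\item There is a countable ordinal $\alpha$ such that every preferred answer
  set of every ordered program of shape $P$ has a witness of length at most
  $\alpha$.
\end{enumerate}
If these fail, then the preferred answer sets of some statically ordered
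program of shape $P$ form a $\mathbf{\Pi}^1_1$-complete set.
\end{theorem}

\begin{theorem}\label{thm:derived}
Let $P$ be a priority order. The following are equivalent under \DYN, where
``program'' means dynamically ordered program.
\begin{enumerate}
\item $P$ is strongly tame.
\item $\RR_{\DYN}(\Pi)$ is a faithful compilation of every program $\Pi$ of
  shape $P$.
\item Every program of shape $P$ has a compilation.
\item There is a countable ordinal $\alpha$ such that every preferred answer
  set of every program of shape $P$ has a witness of length at most $\alpha$.
\end{enumerate}
If these fail, then the preferred answer sets of some program of shape $P$ form
a $\mathbf{\Pi}^1_1$-complete set.
\end{theorem}

Delgrande et al.\ distinguish their dynamic translations by two features:
whether the verification of preferences is tied to groundedness, and whether it
is tied to the formation of preferences. The strategies of $\mathcal{S}$ and
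$\mathcal{U}$ differ in the first feature and have the same compilable orders.
Those of $\mathcal{S}$ and $\mathcal{T}$ differ in the second, and
Proposition~\ref{prop:examples}(3) separates them.

\section{From Enumerations to Schedules}
\label{sec:schedules}

A standard program can guess a linear order on the rules and check that each
rule is ready at its turn. What it cannot check is that the guess is a
well-ordering. We replace that check by two others.

The first requires every rule to be applied as early as possible, so that rules
are applied in rounds. The second requires the rounds to carry binary numerals.
Well-orderings always admit such numerals. A linear order that admits them
without being a well-ordering must contain densely many limit points. Finally,
a rule can be delayed until a limit round only by infinitely many superiors.
Together these facts produce the configurations of Definition~\ref{def:tame}.

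For a linear order $K$, let $2^{(K)}$ be the set of finite subsets of $K$, where
$F<G$ iff $F\neq G$ and the greatest element of the symmetric difference
$F\mathbin{\triangle}G$ lies in $G$. This is a linear order. If $K$ is a
well-ordering of type $\delta$, then $2^{(K)}$ is a well-ordering whose type is
the ordinal power $2^\delta$.

\begin{definition}\label{def:schedule}
Fix a strategy, an ordered program, and an answer set $X$, and let $V$ be as in
Definition~\ref{def:given} or~\ref{def:derived}. A \emph{schedule} for $X$
consists of a linearly ordered partition $K$ of $V$ into non-empty sets, called
\emph{rounds}, and a map $b:K\to2^{(K)}$. Writing $\rho(r)$ for the round of
$r$ and $V_{<k}$ for the union of the rounds before $k$, we require:
\begin{enumerate}
\item[(S1)] for all $r\in V$ and $k\in K$, the rule $r$ is ready at $V_{<k}$
  iff $\rho(r)\leq k$;
\item[(S2)] $b$ is an order isomorphism from $K$ onto an initial segment of
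  $2^{(K)}$, not necessarily proper.
\end{enumerate}
\end{definition}

\subsection{Encoding}
\label{sec:encoding}

Let $\mathfrak{A}_\Pi$ be the countable structure whose elements are the rules
of $\Pi$, the literals, and the finite sets of rules. Its relations are these
three sorts, set membership, and the head and body relations. It also has the
order in the static case, and the relation ``$L$ is the atom $n_r\prec n_s$''
in the dynamic case. We add a predicate $\mathsf{in}$ for membership in $X$.
Then $\Gamma$, $V$, and $<_X$ are first-order definable, and so is readiness at
any definable set.

A schedule is described by two relations on $V$:
\[
r\sqsubseteq s\ \text{ iff }\ \rho(r)\leq\rho(s),
\qquad\qquad
\mathsf{digit}(s,r)\ \text{ iff }\ \rho(s)\in b(\rho(r)).
\]
Let $\sqsubset$ and $\equiv$ be the strict and symmetric parts of
$\sqsubseteq$. A finite $F\subseteq V$ is a \emph{numeral} of $r$ if
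$\mathsf{digit}(s,r)$ holds exactly for those $s$ that are equivalent to a
member of $F$. For finite $F,G\subseteq V$, write $F\ll G$ if there is a
$g\in G$, equivalent to no member of $F$, such that every $f\in F$ with
$g\sqsubset f$ is equivalent to a member of $G$. This says that
$\rho(F)<\rho(G)$ in $2^{(K)}$.

Let $\varphi_\sigma$ be the first-order sentence stating the following.
\begin{enumerate}
\item Both relations are contained in $V\times V$, the relation $\sqsubseteq$
  is a total preorder on $V$, and $\mathsf{digit}$ is invariant under $\equiv$
  in each argument.
\item For $r,u\in V$, the rule $r$ is ready at $\{s\mid s\sqsubset u\}$ iff
  $r\sqsubseteq u$.
\item Every $r\in V$ has a numeral.
\item If $F,G$ are numerals of $r,s\in V$, then $r\sqsubset s$ iff $F\ll G$.
\item If $F\ll G$ and $G$ is a numeral of a rule in $V$, then so is $F$.
\end{enumerate}
Given item~1, item~2 expresses (S1), and items~3--5 express (S2). We write
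$\varphi_\sigma$ using conjunction, negation, and existential quantification.

\begin{definition}\label{def:translation}
The program $\RR_\sigma(\Pi)$ consists of $\Pi$, with any external order
dropped, and the following rules over new atoms:
\begin{enumerate}
\item the atomic facts of $\mathfrak{A}_\Pi$, and
  $\mathsf{in}(L)\leftarrow L$ for each $L\in\LL$;
\item for $r,s\in\Pi$ and $R\in\{\sqsubseteq,\mathsf{digit}\}$, the rules
  \[
  R(r,s)\leftarrow\naf\overline{R}(r,s),\qquad
  \overline{R}(r,s)\leftarrow\naf R(r,s);
  \]
\item for the instances over $\mathfrak{A}_\Pi$ of the subformulas of
  $\varphi_\sigma$, the rules
  \[
  [A]\leftarrow A,\qquad
  [\psi\wedge\chi]\leftarrow[\psi],[\chi],\qquad
  [\neg\psi]\leftarrow\naf[\psi],\qquad
  [\exists x\,\psi(x)]\leftarrow[\psi(c)],
  \]
  where $A$ is atomic, $c$ ranges over $\mathfrak{A}_\Pi$, and each $[\psi]$ is
  a new atom;
\item the constraint $\leftarrow\naf[\varphi_\sigma]$.
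\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:encoding}
The answer sets $Y$ of $\RR_\sigma(\Pi)$ correspond one-to-one to the pairs
consisting of an answer set $X$ of $\Pi$ and a schedule for $X$. Under this
correspondence, $X=Y\cap\LL$.
\end{proposition}

\subsection{Formal Elaboration}

Fix any of the four strategies and an answer set $X$. A set $S\subseteq V$ is
\emph{saturated} if it contains every rule that is ready at $S$.

\begin{lemma}\label{lem:saturated}
$X$ is preferred iff $V$ is the only saturated set.
\end{lemma}

\begin{proposition}\label{prop:wellordered}
If $X$ is preferred, then it has exactly one schedule. If $X$ has a schedule
whose rounds are well-ordered in type $\delta$, then $X$ has a witness of
length at most $\omega\cdot\delta$.
\end{proposition}

It remains to exclude schedules that are not well-ordered. An element of a
linear order is a \emph{limit} if it has a predecessor but no immediate one.

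\begin{lemma}\label{lem:dense}
Let $K$ be isomorphic to an initial segment of $2^{(K)}$. If $K$ is not
well-ordered, then there are limits $m_q<k_q$ in $K$, for $q\in\QQ$, such that
$k_p<m_q$ whenever $p<q$.
\end{lemma}

\begin{proposition}\label{prop:sound}
Suppose that $<_X$ is a tame priority order, and that it is strongly tame if
the strategy is \DYN. Then the rounds of every schedule for $X$ are
well-ordered.
\end{proposition}

Propositions~\ref{prop:encoding}--\ref{prop:sound} apply to each answer set
separately. Thus $\RR_\sigma$ never loses or duplicates a preferred answer set.
It is also correct for dynamic programs whose answer sets induce different
orders, provided that each of these orders meets the hypothesis of
Proposition~\ref{prop:sound}.

\section{Orders That Cannot Be Compiled}
\label{sec:lower}

The negative results rest on a known limitation of standard programs
\citep[cf.][]{mnr94,eg97}. We include a short proof.

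\begin{lemma}\label{lem:analytic}
If an ordered program has a compilation, then its preferred answer sets form an
analytic set.
\end{lemma}

Say that an ordered program \emph{tests well-ordering} if there is a continuous
map $Z\mapsto X_Z$ from subsets of $\QQ$ to answer sets with two properties.
First, $X_Z$ is preferred iff $Z$ is well-ordered. Second, every witness for
$X_Z$ is at least as long as the order type of $Z$. By
Lemma~\ref{lem:analytic}, such a program has no compilation.

\begin{proposition}\label{prop:hardgiven}
If a priority order $P$ is not tame, then some statically ordered program of
shape $P$ tests well-ordering under each of \DST, \WZL, and \BE.
\end{proposition}

The construction places objections like those in (\ref{eq:static}) on the sets
$E_q$ of a staircase. Under \DYN{} there is a second way to delay a rule, which
is to delay the preferences that concern it. Consider
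\begin{equation}\label{eq:dynamic}
\begin{array}{rl@{\qquad\qquad}l}
n_1(x): & \done(x)\leftarrow & (n_1(x)\prec n_2(y))\leftarrow\naf\dep(x,y)\\
n_2(y): & \mathit{heard}(y)\leftarrow & (n_1(x)\prec n_2(y))\leftarrow\done(y).
\end{array}
\end{equation}
Whatever $\dep$ is, the final order simply puts every $n_2(y)$ above every
$n_1(x)$. Yet if $x$ depends on $y$, one of the preferences concerning $n_1(x)$
becomes known only after $n_1(y)$ has been applied. In a general order,
transitivity may supply a delayed preference early. Wide rules are those for
which infinitely many preferences must still be derived directly.

\begin{proposition}\label{prop:hardderived}
If a priority order $P$ is not strongly tame, then some dynamically ordered
program of shape $P$ tests well-ordering under \DYN.
\end{proposition}

\section{Programs with Variables}
\label{sec:variables}

In this section, a \emph{finite program} is a finite set of rules with
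variables and function symbols, standing for its instantiation. Instances of
different rules are kept apart. A named rule has a name $n(x_1,\dots,x_k)$ that
lists its variables, where the symbol $n$ is reserved for that rule. Variables
range over the ground terms without naming symbols. Both sides of a preference
atom are instances of names. A static order is given as the transitive closure
of the ground instances of finitely many \emph{preference facts} $s\prec t$,
and is assumed to be a priority order.

\begin{proposition}\label{prop:finite}
From a finite ordered program $\Pi$ one can compute a finite standard program
whose answer sets correspond one-to-one to those of $\RR_\sigma(\Pi)$, with the
same restrictions to $\LL$.
\end{proposition}

Call a preference fact $s\prec t$ \emph{safe} if either all variables of $t$
occur in $s$ or none does. Thus $n_1(x,y)\prec n_2(x,y)$ and
$n_1(x)\prec n_2(z,y)$ are safe, while $n_1(x)\prec n_2(x,y)$ is not.

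\begin{theorem}\label{thm:safe}\mbox{}
\begin{enumerate}
\item A priority order generated by finitely many safe facts is tame. Hence,
  under \DST, \WZL, and \BE, a finite statically ordered program with such an
  order has a finite faithful compilation, which can be computed from it.
\item If variables range over infinitely many terms, then a single unsafe fact
  whose sides have different naming symbols generates a priority order that is
  not tame.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:complexity}
Under each of the four strategies, deciding whether a finite ordered program
with function symbols has a preferred answer set is $\Sigma^1_2$-complete. For
\DST, \WZL, and \BE, hardness holds for static programs whose only preference
fact is $n_1(x)\prec n_2(x,y)$. For \DYN, it holds for programs whose shape is
the order with two infinite levels.
\end{theorem}

For finite non-disjunctive standard programs, the existence of an answer set is
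in $\Sigma^1_1$ \citep{mnr94}. So no computable translation of all finite
ordered programs into such programs preserves even the existence of answer
sets.

\section{Other Work on Preferences and Infinite Programs}
\label{sec:related}

The compilations of \citet{dst03}, the uniform treatment of the three static
strategies by \citet{sw03}, and the meta-interpreters of \citet{eflp03} concern
programs with finite instantiations. Their orders are finite and hence strongly
tame. Keeping $\Pi$ intact and testing its answer sets follows the translation
$\mathcal{U}$ of Delgrande et al. Guessing a total order on the rules appears
in the work of Eiter et al., where finiteness makes every guess a
well-ordering.

\citet{be99} define their semantics for infinite instantiations, and we have
taken the use of well-orderings from them. \citet{azz14} give a
progression-based preference semantics for first-order programs and
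characterise it in second-order logic. We know of no earlier classification of
priority orders by compilability, and of no earlier lower bound beyond
$\Sigma^1_1$ for the four strategies considered here.

The stable models of standard programs with function symbols correspond to the
paths through recursive trees \citep{mnr94,cmr13}. Disjunction does not raise
the complexity in that setting \citep{eg97}, and \citet{zz14} eliminate it over
all infinite structures. The preferences studied here behave in the opposite
way: they can be eliminated cheaply over finite domains, but in general not at
all over infinite ones. The second level of the analytical hierarchy has
appeared before in nonmonotonic reasoning, in the analysis of circumscription
by \citet{schlipf87}.

Several of our tools are classical. Describing an induction by comparing its
stages, as in (S1), is standard, and so is expressing well-foundedness by an
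induction with universal premises \citep{moschovakis74}. That exponentiation
turns a descending sequence into a dense suborder is folklore; see
\citet{rosenstein82} for background. The atoms for subformulas in
Definition~\ref{def:translation} follow \citet{lt84}. Chain conditions on
lattices of ideals, which resemble tameness, are studied by \citet{cp18}. What
is added here is the identification of the two exact conditions on orders, the
use of (S2) to obtain one translation for all orders that meet them, and the
matching constructions on all other orders.

\section{Discussion}
\label{sec:discussion}

\subsection{Further Issues and Refinements}

The results depend on reading enumerations as well-orderings. The two obvious
alternatives are unattractive. With enumerations of length at most $\omega$, a
program consisting of facts would lose its answer set as soon as one fact is
ranked below infinitely many others. With arbitrary linear orders, program
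(\ref{eq:static}) would accept an infinite regress of cases, each decided on
the strength of the next.

Countability of the target program is also essential. With $\aleph_1$ rules one
can guess an injection of $V$ into $\omega_1$ and test readiness as in
Definition~\ref{def:translation}, whatever the order is.

Our theorems classify orders. An individual program may well have a compilation
although its order is not tame. We have also not treated the strategy behind
the translation $\mathcal{V}$ of Delgrande et al., which ties verification to
preference formation but not to groundedness. Its compilable orders remain to
be determined.

\subsection{Concluding Remarks}

For countable programs and priority orders, we have determined when preferences
can be compiled away under four established strategies. The answer is the same
for the three strategies that take the order as given, and strictly narrower
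for the one that derives it during the construction. In each case, compilation
is always possible exactly when the order places a countable bound on the
length of that construction. The translation $\RR_\sigma$ is designed for
generality rather than speed. Simpler encodings for particular classes, such as
safe preference facts, would be the natural next step towards implementation.

\appendix
\section{Proofs}

The proofs follow the order of the statements. Those of
Theorems~\ref{thm:given} and~\ref{thm:derived} use the results of
Sections~\ref{sec:schedules} and~\ref{sec:lower}, which do not depend on them.
We need the following observation twice.

\begin{lemma}\label{lem:ramsey}
Let $u_0,u_1,\dots$ be elements of a priority order such that $u_j\leq u_i$
holds for no $i<j$. Then the sequence contains an infinite antichain.
\end{lemma}

\begin{proof}
For $i<j$, either $u_i<u_j$ or the two are incomparable. By Ramsey's theorem,
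one alternative holds throughout an infinite subsequence. The first would give
an infinite ascending chain.
\end{proof}

\subsection{Proofs of Section~\ref{sec:tame}}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
1. Let $(r_q)$ be a staircase. For each $q$, choose $w_q$ maximal among the
$u\geq r_q$ for which $\up u\cap E_q$ is infinite. This is possible because
$r_q$ qualifies and there is no infinite ascending chain. The element $w_q$ is
wide. Indeed, if $\up w_q=F\cup\up F$ with $F$ finite, then some member of $F$
would have infinitely many superiors in $E_q$, contrary to maximality. For
$p<q$ we cannot have $w_p\leq w_q$, since then $\up w_q\subseteq\up r_p$ would
miss $E_q$. Lemma~\ref{lem:ramsey}, applied to $w_0,w_{-1},w_{-2},\dots$, gives
an infinite antichain of wide elements.

2. In the first case no element is wide. The second case is immediate.

3. If $\ell(r)\leq\ell(s)$, then $\up r\subseteq\up s$. In a staircase, $p<q$
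would therefore imply $\ell(r_p)<\ell(r_q)$, embedding $\QQ$ in the ordinals.
With two infinite levels, the rules of lower priority form an infinite
antichain. Each is wide, since its superiors are infinitely many maximal
elements.

4. Only the elements $r_k$ have superiors, and $\up r_j\subseteq\up r_k$ for
$j\leq k$. So a staircase has the form $(r_{f(q)})_{q\in\QQ}$ with $f$ strictly
increasing. Conversely, every such family is a staircase, because $E_q$
contains all $e_{f(q),n}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:given} and~\ref{thm:derived}]
The arguments are the same for both theorems.

Assume 1, and let $X$ be an answer set of a program of shape $P$. By
Propositions~\ref{prop:wellordered} and~\ref{prop:sound}, $X$ has one schedule
if it is preferred and none otherwise. Proposition~\ref{prop:encoding} gives~2,
and 2 implies~3.

To derive 4 from 1, consider all tuples consisting of a program, an answer set
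$X$, its order $<_X$, a schedule for $X$, and an isomorphism from $P$ onto a
suborder of $<_X$ outside which every rule is unranked. Number the rules and
literals by natural numbers, so that each tuple is coded by a subset of $\NN$.
Every condition on a tuple can be written with quantifiers over countable sets
only. For the answer set condition, this is because derivations from the reduct
are finite. The codes therefore form a Borel set. Represent each round by the
least number of a rule in it. The orders of rounds then form an analytic set of
linear orders on subsets of $\NN$. By Proposition~\ref{prop:sound}, all of them
are well-orderings. The boundedness theorem gives a countable bound $\delta$ on
their types. By Proposition~\ref{prop:wellordered}, 4 holds with
$\alpha=\omega\cdot\delta$.

Now assume that 1 fails. Proposition~\ref{prop:hardgiven}
or~\ref{prop:hardderived} gives a program of shape $P$ that tests
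well-ordering. By Lemma~\ref{lem:saturated}, its set of preferred answer sets
is $\mathbf{\Pi}^1_1$. By the Lusin--Sierpi\'nski theorem, this set is
$\mathbf{\Pi}^1_1$-complete and hence not analytic. So 3 fails, by
Lemma~\ref{lem:analytic}. Statement~4 fails because every countable ordinal
embeds in $\QQ$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:schedules}}

\begin{proof}[Proof of Proposition~\ref{prop:encoding}]
No added rule has its head in $\LL$. Apply the splitting theorem of
\citet{lt94}, first to $\LL$ and then to the successive groups of rules in
Definition~\ref{def:translation}. Without the constraint, an answer set is
obtained as follows. One chooses an answer set $X$ of $\Pi$, which determines
the atoms of group~1. Group~2 then chooses two arbitrary binary relations on
$\Pi$. Group~3 has one stratum for each subformula of $\varphi_\sigma$, and so
extends these choices in exactly one way. By induction on formulas, $[\psi]$ is
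derived iff $\psi$ is true. The constraint thus keeps exactly the choices that
satisfy $\varphi_\sigma$, and these correspond one-to-one to the schedules for
$X$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:saturated}]
\emph{Only-if part.} By monotonicity and induction along a witness, a saturated
set contains every member of $V$.

\emph{If part.} By transfinite recursion, let $S_\alpha$ be the set of rules
ready at $S_{<\alpha}=\bigcup_{\beta<\alpha}S_\beta$. Monotonicity gives
$S_{<\alpha}\subseteq S_\alpha$. Let $\lambda$ be least with
$S_\lambda=S_{<\lambda}$. This set is saturated, so it equals $V$. List the
sets $S_\alpha\setminus S_{<\alpha}$ for $\alpha<\lambda$ one after another,
each in order type at most $\omega$. By monotonicity, the result is a witness.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wellordered}]
Let $X$ be preferred. The non-empty sets $S_\alpha\setminus S_{<\alpha}$ of the
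preceding proof form a well-ordered partition $K$ of $V$ that satisfies (S1).
The map $k\mapsto\{k\}$ embeds $K$ in the well-ordering $2^{(K)}$. Hence there
is exactly one isomorphism from $K$ onto an initial segment of $2^{(K)}$, and
we have a schedule.

For uniqueness, let $K'$ be any ordered partition satisfying (S1). Let $W$ be
its longest well-ordered initial segment, and let $S$ be the union of the
rounds in $W$. Suppose $W\neq K'$. Then $K'\setminus W$ has no least element. A
rule $r$ that is ready at $S$ is ready at $V_{<k}$ for every $k\notin W$. By
(S1), $\rho(r)\leq k$ for all these $k$, and so $\rho(r)\in W$. Thus $S$ is
saturated and differs from $V$, contrary to Lemma~\ref{lem:saturated}. So $K'$
is well-ordered. By (S1) and induction, its $\alpha$-th round is
$S_\alpha\setminus S_{<\alpha}$, and hence $K'=K$.

For the second claim, list the rounds in order, each in type at most $\omega$.
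By (S1) and monotonicity this is a witness, and its length is at most
$\omega\cdot\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
Let $I$ be the initial segment of $2^{(K)}$ isomorphic to $K$. It suffices to
find the limits in $I$. Take a descending sequence $F_0>F_1>\cdots$ in $I$. All
$F_i$ are subsets of $K_0=\{k\in K\mid k\leq\max F_0\}$. So $2^{(K_0)}$ is not
well-ordered, and neither is $K_0$. Choose $\max F_0>c_0>c_1>\cdots$ in $K$,
and let $C$ be the family of non-empty finite subsets of $\{c_i\mid i\in\NN\}$.
Every member of $C$ is below $F_0$, so $C\subseteq I$. The map
\[
F\mapsto\textstyle\sum_{c_i\in F}2^{-i-1}
\]
is an order isomorphism from $C$ onto the dyadic rationals strictly between $0$
and $1$.

Every $F\in C$ is a limit of $I$. First, $\emptyset<F$. Next, let $G<F$. The
greatest element of $F\mathbin{\triangle}G$ lies in $F$, so it is some $c_i$.
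Choose $j>i$ with $c_j\notin G$. Then $G<G\cup\{c_j\}<F$, and the middle set is
in $I$ because $I$ is an initial segment.

Finally, the lexicographic order on $\QQ\times\{0,1\}$ embeds in the dense
order $C$. Let $m_q$ and $k_q$ be the images of $(q,0)$ and $(q,1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
Suppose that the rounds of a schedule are not well-ordered, and take $m_q,k_q$
from Lemma~\ref{lem:dense}.

Call a property of $S$ \emph{finitary} if it is monotone and, whenever it holds
for $S$, it holds for a finite subset of $S$. That a given rule is supported by
$S$, is settled by $S$, or belongs to $S$ is finitary. So is membership of a
given literal in $H(S)$. If $k$ is a limit, every finite subset of $V_{<k}$
lies in $V_{<m}$ for some $m<k$. Hence:
\begin{itemize}
\item[$(*)$] if $k$ is a limit and finitely many finitary properties hold for
  $V_{<k}$, then they all hold for $V_{<m}$ for some $m<k$.
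\end{itemize}

\emph{Strategies \DST, \WZL, and \BE.} Choose a rule $r_q$ in each round $k_q$.
We show that $(r_q)$ is a staircase, which contradicts tameness. Suppose that
$E_q$ is finite. For $p<q$, the rule $r_p$ is ready at $V_{<k_p}$, so all its
superiors are settled by $V_{<k_p}\subseteq V_{<m_q}$. Thus every member of
$\up r_q\setminus E_q$ is settled by $V_{<m_q}$. Moreover, $r_q$ is ready at
$V_{<k_q}$, so this set supports $r_q$ and settles the finitely many members of
$E_q$. By $(*)$ and monotonicity, the same holds for $V_{<m}$ for some $m$ with
$m_q\leq m<k_q$. Then $r_q$ is ready at $V_{<m}$, and (S1) gives $k_q\leq m$, a
contradiction.

\emph{Strategy \DYN.} We first show that every rule $r$ in a limit round $k$ is
wide. Suppose that $\up r=F\cup\up F$ with $F$ finite. By $(*)$, there is
$m<k$ such that $r$ is supported by $V_{<m}$ and
\[
w\in V_{<m}\quad\text{and}\quad(n_r\prec n_w)\in H(V_{<m})
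\qquad\text{for all }w\in F.
\]
Let $w\in F$ and $v\in\up w$. By (S1), $w$ is ready at $V_{<m}$, so
$v\in V_{<m}$ and $(n_w\prec n_v)\in H(V_{<m})$. The rule $t(r,w,v)$ is
generating and unranked, and we have just seen that it is supported by
$V_{<m}$. Hence its round is at most $m$. Since $k$ is a limit, there is $m'$
with $m<m'<k$. Every $v\in\up r$ now satisfies $v\in V_{<m'}$ and
$(n_r\prec n_v)\in H(V_{<m'})$. So $r$ is ready at $V_{<m'}$, contrary to (S1).

Now choose $u_i$ in round $k_{-i}$ for each $i\in\NN$. All $u_i$ are wide. For
$i<j$, the round of $u_i$ is later than that of $u_j$. Since the superiors of a
rule lie in earlier rounds, $u_j\leq_X u_i$ is impossible.
Lemma~\ref{lem:ramsey} gives an infinite antichain of wide rules, which
contradicts strong tameness.
\end{proof}

\subsection{Proofs of Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:analytic}]
Let $Q$ be a countable, possibly disjunctive, program, with reducts $Q^Y$. A
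set $Y$ is an answer set iff it is consistent, satisfies $Q^Y$, and lies in
none of the sets
\[
N_L=\{Y\mid L\in Y\text{ and some }Y'\subseteq Y\setminus\{L\}
\text{ satisfies }Q^Y\}.
\]
Since rules are finite, the first two conditions are topologically closed, and
$N_L$ is the projection of a closed set of pairs $(Y,Y')$. By compactness,
$N_L$ is closed. So the answer sets form a Borel set, and their image under the
continuous map $Y\mapsto Y\cap\LL$ is analytic.
\end{proof}

Both constructions below contain the unranked \emph{choice rules}
$x_q\leftarrow\naf y_q$ and $y_q\leftarrow\naf x_q$ for $q\in\QQ$. For
$Z\subseteq\QQ$, let $C_Z=\{x_q\mid q\in Z\}\cup\{y_q\mid q\notin Z\}$. In both
cases $X_Z$ is the union of $C_Z$ with a fixed set, so $Z\mapsto X_Z$ is
continuous.

\begin{proof}[Proof of Proposition~\ref{prop:hardgiven}]
Let $(r_q)$ be a staircase. The $r_q$ are distinct, and the $E_q$ are pairwise
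disjoint.

We may assume that each $E_q$ has infinitely many elements that are not among
the $r_p$. To arrange this, build a set $D\subseteq\QQ$ in stages, reserving
finitely many elements of $P$ at each stage. At stage $n$, add to $D$ a number
$q$ from the $n$-th non-empty open rational interval such that $r_q$ is not
reserved. Then, for each $p$ now in $D$, reserve a new element of $E_p$ that
differs from all $r_{p'}$ with $p'$ now in $D$. The final set $D$ is isomorphic
to $\QQ$. Restricting the staircase to $D$ can only enlarge the sets $E_q$, and
no reserved element belongs to the restricted family.

So choose distinct elements $e_{q,p}\in E_q$ for all $p<q$, none of them in the
staircase. Assign rules to the elements of $P$ as follows, and add the choice
rules:
\[
e_{q,p}:\ \ f_{q,p}\leftarrow x_p,\ \naf a_{r_p},
\qquad\qquad
u:\ \ a_u\leftarrow\quad\text{for every other }u\in P.
\]
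We call the $e_{q,p}$ \emph{objections}. The program has shape $P$. Its answer
sets are the sets $X_Z$ consisting of $C_Z$ and all the atoms $a_u$. No
objection is generating.

Suppose that $X_Z$ has a witness under one of the three strategies. This is
also a witness under \BE. Let $p<q$ be in $Z$. The prerequisite of $e_{q,p}$ is
in $X_Z$ and its head is not. So it is settled only by sets that contain $r_p$.
As $r_q<e_{q,p}$, the rule $r_p$ precedes $r_q$ in the witness. Hence $Z$ is
well-ordered, with type at most the length of the witness.

Conversely, let $Z$ be well-ordered and let $S$ be saturated under \DST. By
Lemma~\ref{lem:saturated}, it suffices to show $S=\Gamma$. No generating rule
has a prerequisite, so all of them are supported. In particular, the generating
choice rules are in $S$. Furthermore, a fact $u\in P$ is in $S$ whenever $S$
settles all objections above $u$. This follows by induction on priority,
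because the facts above $u$ inherit the hypothesis.

We show $r_q\in S$ for $q\in Z$ by induction along $Z$. Let $e_{q',p}$ be an
objection above $r_q$. Since $e_{q',p}\in E_{q'}$, we have $q'\leq q$, and so
$p<q$. If $p\notin Z$, the objection is settled because $x_p\notin X_Z$. If
$p\in Z$, it is settled because $r_p\in S$ by the induction hypothesis. Hence
$r_q\in S$.

The same two cases now show that $S$ settles every objection. So $S$ contains
every fact, and $S=\Gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hardderived}]
Index an infinite antichain of wide elements as $(r_q)_{q\in\QQ}$, without
repetition. For each $q$, list the infinite set $\up r_q$ without repetition as
$v_{q,0},v_{q,1},\dots$, and list the rationals below $q$ as
$p_{q,0},p_{q,1},\dots$. Assign to each $u\in P$ the fact $a_u\leftarrow$, with
name $n_u$. The remaining rules are unnamed. They are the choice rules, the
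rules $t$ and $as$, and
\[
\begin{array}{ll}
w_p\leftarrow y_p\qquad\text{and}\qquad w_p\leftarrow a_{r_p}
  & \text{for }p\in\QQ,\\[2pt]
g_{q,i}:\ \ (n_{r_q}\prec n_{v_{q,i}})\leftarrow w_{p_{q,0}},\dots,w_{p_{q,i}}
  \qquad & \text{for }q\in\QQ,\ i\in\NN,\\[2pt]
(n_u\prec n_v)\leftarrow & \text{for }u<v\text{ with $u$ not among the }r_q.
\end{array}
\]
The answer sets are the sets $X_Z$ consisting of $C_Z$, all $a_u$, all $w_p$,
and the literals $n_u\prec n_v$ and $\neg(n_v\prec n_u)$ for $u<v$. So the
program has shape $P$.

Suppose that $X_Z$ has a witness, and fix $q$. Let $F$ be the set of those
$v_{q,i}$ for which $g_{q,i}$ precedes $r_q$. We claim that $v\in F\cup\up F$
whenever $n_{r_q}\prec n_v$ is the head of a generating rule preceding $r_q$.
Use induction on the position of that rule. If it is some $g_{q,i}$, then
$v\in F$. Otherwise it is $t(r_q,v',v)$ with $v'<v$. Then $n_{r_q}\prec n_{v'}$
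is the head of an earlier generating rule, so $v'\in F\cup\up F$ and
$v\in\up F$. This proves the claim.

Since $r_q$ is ready at its turn, the claim gives $\up r_q=F\cup\up F$. As
$r_q$ is wide, $F$ is infinite. So $g_{q,i}$ precedes $r_q$ for arbitrarily
large $i$, and every $w_p$ with $p<q$ is derived before $r_q$. For $p\in Z$,
the only generating rule with head $w_p$ is $w_p\leftarrow a_{r_p}$, and this
rule comes after $r_p$. Thus $r_p$ precedes $r_q$ for all $p<q$ in $Z$. Hence
$Z$ is well-ordered, with type at most the length of the witness.

Conversely, let $Z$ be well-ordered, let $S$ be saturated, and write $H=H(S)$.
An unranked rule is in $S$ as soon as $S$ supports it. So $H$ contains $C_Z$,
the heads of the preference facts, and all $w_p$ with $p\notin Z$. By induction
on priority, $S$ contains every $u\in P$ such that $u\leq r_q$ holds for no
$q$. Because the $r_q$ form an antichain, this includes all their superiors.

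Consequently, if $H$ contains all $w_p$ with $p<q$, then $S$ contains all
$g_{q,i}$, hence $r_q\in S$, and hence $w_q\in H$. Induction along $Z$ gives
$w_q\in H$ for all $q\in Z$. So $H$ contains every $w_p$, and therefore every
atom $n_u\prec n_v$ with $u<v$. Induction on priority now gives $P\subseteq S$.
The rules $as(u,v)$ with $u<v$ are supported too, and so $H=X_Z$. Then every
rule is supported by $S$. As the rules outside $P$ are unranked, $S=V$. By
Lemma~\ref{lem:saturated}, $X_Z$ is preferred.
\end{proof}

\subsection{Proofs of Section~\ref{sec:variables}}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Define the original range of the variables by a new predicate, with one clause
for each constant and function symbol. Guard all variables of $\Pi$ by this
predicate, so that new symbols do not affect the answer sets of $\Pi$. In the
dynamic case, the rules $t$ and $as$ are the instances of finitely many rules,
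one for each triple or pair of naming symbols.

Represent a rule instance by a new function symbol for the rule, applied to the
values of its variables. Represent literals by terms in the same way, and
finite sets of rules by lists. Each relation of $\mathfrak{A}_\Pi$ is then
defined by finitely many clauses without negation. Heads and bodies need one
clause for each literal occurrence in $\Pi$, and preference atoms need one for
each pair of naming symbols. The sorts and list membership have their usual
recursive definitions. A static order is defined by its facts and transitivity.

The rules for $\mathsf{in}$ need one clause for each predicate and sign.
Groups~2--4 of Definition~\ref{def:translation} need a fixed number of clauses,
with variables guarded by the sorts. A set is represented by several lists, but
this affects neither the truth of $\varphi_\sigma$ nor the number of answer
sets, since the guessed relations involve rules only. The proof of
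Proposition~\ref{prop:encoding} now applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
1. Let $B$ be the relation given by the ground instances of those facts
$s\prec t$ in which all variables of $t$ occur in $s$. Each rule has finitely
many $B$-successors, and there is no infinite $B$-path. By K\"onig's lemma, the
set $B^+(r)$ of rules reachable from $r$ by a non-empty $B$-path is finite.

Let $s_j\prec t_j$, for $j=1,\dots,m$, be the other facts. In each of them the
two sides share no variable. Let $U_j$ consist of the instances of $t_j$ and
their superiors. Let $J(r)$ be the set of those $j$ for which
$\{r\}\cup B^+(r)$ contains an instance of $s_j$. By considering the first step
outside $B$ on a path from $r$, we obtain
\[
\up r=B^+(r)\cup\textstyle\bigcup_{j\in J(r)}U_j .
\]
In any family $(r_q)_{q\in\QQ}$ there are $p<q$ with $J(r_p)=J(r_q)$, and then
$E_q\subseteq B^+(r_q)$ is finite. So the order is tame. The remaining claim
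follows from Theorem~\ref{thm:given} and Proposition~\ref{prop:finite}.

2. No instance of $s$ is an instance of $t$, so the instances of $s\prec t$
already form a priority order. Take distinct ground terms $c_q$ for $q\in\QQ$,
and let $r_q$ be the instance of $s$ with every variable set to $c_q$. Then
$\up r_q$ is infinite, because $t$ has a variable that is not in $s$. These
sets are pairwise disjoint, because $t$ also has a variable that is in $s$. So
$(r_q)$ is a staircase.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
\emph{Membership.} By Lemma~\ref{lem:saturated}, a preferred answer set exists
iff there is an answer set $X$ such that every saturated set $S$ equals $V$.
Apart from the quantifiers over $X$ and $S$, this statement is arithmetical. So
it is $\Sigma^1_2$.

\emph{Hardness.} Let $A\subseteq\NN$ be $\Sigma^1_2$. By the normal form theorem
\citep[Chapter~16]{rogers67}, there are trees $T_e^Z$ on $\NN$, computable
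uniformly from $e$ and $Z\subseteq\NN$, such that $e\in A$ iff $T_e^Z$ has no
infinite path for some $Z$. Code nodes by numbers, and let $R_e^Z$ be the
relation from a node to its children.

Given $e$, build a finite unranked program $\Pi_e$ over the numerals. It
guesses $Z$ by the rules $\mathit{yes}(x)\leftarrow\naf\mathit{no}(x)$ and
$\mathit{no}(x)\leftarrow\naf\mathit{yes}(x)$, and it defines $\dep$ to be
$R_e^Z$ by clauses without negation. For the latter, recall that every
recursively enumerable relation has such a definition over the numerals, which
can be found effectively \citep{ss82}. Define the codes of the finite initial
segments of the characteristic function of $Z$ by recursion from
$\mathit{yes}$ and $\mathit{no}$. Then derive $\dep(x,y)$ whenever one of these
segments suffices for the oracle computation that accepts $(x,y)$.

Add to $\Pi_e$ either (\ref{eq:static}) or, for \DYN, (\ref{eq:dynamic}). The
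resulting programs have the form stated in the theorem. Each has exactly one
answer set $X_Z$ for each $Z$, and $X_Z$ contains all atoms $\done(x)$. It
remains to show that $X_Z$ is preferred iff $R_e^Z$ has no infinite path.

Suppose that $X_Z$ has a witness, and let $(x,y)\in R_e^Z$. In
(\ref{eq:static}), under any of the three strategies, $n_2(x,y)$ is settled
only by sets containing $n_1(y)$. In (\ref{eq:dynamic}), no rule $t$ is
generating, so the only generating rule with head $n_1(x)\prec n_2(y)$ has the
prerequisite $\done(y)$. In both cases $n_1(y)$ precedes $n_1(x)$ in the
witness. Hence there is no infinite path.

Conversely, suppose that there is no infinite path. Let $S$ be saturated under
\DST{} or \DYN, respectively. The generating rules of $\Pi_e$ are unranked, so
they lie in $S$ by induction on the derivations of their prerequisites. We show
$n_1(x)\in S$ by well-founded induction, assuming $n_1(y)\in S$ whenever
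$(x,y)\in R_e^Z$.

In (\ref{eq:static}), each $n_2(x,y)$ is settled by $S$, either because
$\dep(x,y)\notin X_Z$ or because $n_1(y)\in S$. So $n_1(x)\in S$. Once the
induction is complete, we have $S=\Gamma$.

In (\ref{eq:dynamic}), each $n_2(y)$ is a fact without superiors and so lies in
$S$. Each atom $n_1(x)\prec n_2(y)$ is in $H(S)$, through the first preference
rule if $(x,y)\notin R_e^Z$ and through the second otherwise. So $n_1(x)\in S$.
Once the induction is complete, the generating rules $as$ are supported as
well. Hence $H(S)=X_Z$, every unranked rule is ready at $S$, and $S=V$.

In both cases $X_Z$ is preferred by Lemma~\ref{lem:saturated}. In the static
case it is then also \WZL-preferred and \BE-preferred.
\end{proof}

\end{document}
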